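# SHARP ERROR BOUNDS FOR SEED PROJECTION METHODS WITH DIFFERENT COEFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seed method solves one symmetric positive definite system $A^{(1)}x^{(1)}=b^{(1)}$ by $m$ conjugate gradient (CG) steps and uses the search directions to approximate the solution of a second one, $A^{(2)}x^{(2)}=b^{(2)}$. Chan and Ng proposed two such methods and gave bounds for the eigenvector components of the error. In their setting (exact arithmetic, no preconditioning, zero initial guess), we replace these bounds by one energy-norm inequality and study its best constant. The perturbation enters through the eigenvalues of $(A^{(1)})^{-1}A^{(2)}$, whose extreme ratio we call $\kappa$. The first method of Chan and Ng is in general not a Galerkin projection, and their bound for it can fail by an arbitrarily large factor. Its best constant is $t/\sqrt{1+t^2}$, where $t$ has the order $(\kappa-1)\log(1+\sqrt{m/\kappa})$ for all $m\ge2$ and $\kappa>1$, and $t\sim\frac{\kappa-1}{2\pi}\log(m/\kappa)$ as $m/\kappa\to\infty$. For shifts and rank-one updates we find the best constant independent of $m$ exactly. One line search added to the second method gives the sharp constant $(\kappa-1)/(\kappa+1)$. Under a gap condition we also obtain a priori bounds when the two matrices have different eigenvectors.

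**Key words.** multiple linear systems, seed method, conjugate gradient method, Gauss–Seidel method, triangular truncation

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction

The problem studied here is the iterative solution of a family

$$A^{(i)}x^{(i)}=b^{(i)},\qquad 1\le i\le s, \tag{1}$$

with real symmetric positive definite matrices of order $n$. Neighboring members of such a family are often related. Changing a regularization parameter shifts the matrix, and adding an observation to a least squares problem changes it by rank one. One would then like the work spent on one system to serve the others.

The seed method of Smith, Peterson, and Mittra [14] does this without storing a basis. While CG runs on one system, each search direction is also used to correct the remaining ones. For a common matrix these corrections add up to a Galerkin projection, analyzed by Saad [13] and by Chan and Wan [4]. See [1, 7] for later methods for a common matrix.

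Chan and Ng [3] allowed the matrices to differ and introduced Projection Methods I and II, which are recalled in section 2. Write $A=A^{(1)}$, $B=A^{(2)}$, and $x=x^{(2)}$. Let $c_k$ be the component of the remaining error along the $k$th unit eigenvector $q_k$ of $B$. Their main result [3, Theorem 3.2] states for Method I that

$$|c_k|\le E_k+F+G,\qquad F=\|B^{-1}\|_2\|(B-A)x\|_2,\quad G=\|A^{-1}-B^{-1}\|_2\|Ax\|_2, \tag{2}$$

with a similar bound for Method II. The term $E_k$ is proportional to the sine of the angle between $q_k$ and the Krylov subspace of the seed.

Three difficulties remain. First, $F$ and $G$ can grow with the condition number of $A$ even when $B$ is a multiple of $A$. Second, the angle is estimated in [3] only for shifts and rank-one updates. Third, the proof of (2) treats Method I as a Galerkin projection, which requires the seed directions to be conjugate for $B$. We show that no constant multiple of (2) holds for the algorithm itself.

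In this paper we prove a bound for the algorithms as they are executed, under the hypotheses of [3, Theorem 3.2]. For a single eigenpair $(\lambda_k,q_k)$ of $B$, and for $\rho\le1$, it reads

$$\lambda_kc_k^2\le(\sin^2\theta+\rho^2\cos^2\theta)\,\|x\|_B^2 .$$

Here $\theta$ is the angle between $q_k$ and the Krylov subspace in the $B$-inner product. Let $\kappa$ be the ratio of the extreme eigenvalues of $A^{-1}B$, and let $m$ be the number of seed steps. The results on $\rho$ are as follows.

- For Method I we may take $\rho\le\frac{\kappa-1}{2\pi}(\log N+\pi+2)$, if the angle is measured to the subspace of any step $N\le m$ (Theorem 3.3). The factor $1/(2\pi)$ is optimal. Theorem 4.2 gives matching upper and lower bounds for all $m\ge2$ and $\kappa>1$.
- For $B=A+\mu I$ and for $B=A\pm rr^T$, the best constant for Method I that is independent of $m$ is $|\cos\xi|$. Here $\xi\in(0,\pi)$ solves $\xi\cot\xi=-\omega$, with $\omega=\mu/\lambda_{\min}(A)$ or $\omega=\pm r^TA^{-1}r$, respectively (Theorem 3.7).
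- For Method II the best constant is the spectral radius of $I-A^{-1}B$. One final line search reduces it to $(\kappa-1)/(\kappa+1)$.

Under a gap condition we also estimate $\theta$ for general $B$ (Corollary 3.5).

We know of no later error bound for these two methods with different matrices. Subspace recycling [15] and deflation for perturbed systems [5] keep a stored subspace during the new solve and are different algorithms. The closest analysis concerns the Gauss–Seidel method, since Method I turns out to be one Gauss–Seidel sweep on a projected system. For a given matrix, the exact contraction factor of a sweep follows from the identity of Xu and Zikatanov [17]; see also [18] for the Kaczmarz form. Write this factor as $t/\sqrt{1+t^2}$. The estimates of Oswald [10] and of Sun and Ye [16] give $t=O(\kappa\log m)$, and [16] gives $t=O(\sqrt{\kappa m})$ for constant diagonals. Both papers contain lower-bound examples, and Oswald and Zhou [11] replace the dimension by the rank for semidefinite matrices. The upper bounds in [10, 11, 16] do not tend to zero as $\kappa\to1$, which is the regime of interest for seed methods. Theorem 4.2 covers all regimes, replaces $\log m$ by $\log(m/\kappa)$, and identifies the leading coefficient.

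Section 2 puts the algorithms in matrix form. Section 3 proves the error bound and treats the two special cases. Section 4 contains the extremal examples, and section 5 closes with some remarks.

## 2. Derivation of the algorithms

We consider two systems, the seed $Ax^{(1)}=b$ and the nonseed system $Bx=f$. Throughout, arithmetic is exact, no preconditioner is used, and both initial guesses are zero. We write $\|\cdot\|$ for the 2-norm, $\|v\|_X^2=v^TXv$, and $\mathbf e_j$ for the $j$th coordinate vector. The strictly upper triangular part of a matrix $X$ is $\mathcal U(X)$.

Suppose that CG performs $m$ steps on the seed. Scale its directions $p_1,\dots,p_m$ so that $P=[p_1,\dots,p_m]$ satisfies $P^TAP=I$. The first $N$ columns span

$$\mathcal K_N=\operatorname{span}\{b,Ab,\dots,A^{N-1}b\}.$$

Put

$$H=P^TBP=D+U+U^T,\qquad g=P^Tf, \tag{3}$$

where $D$ is diagonal and $U=\mathcal U(H)$. Each method below returns a vector $Py$, which does not depend on the signs of the directions. The *Galerkin projection* corresponds to $y=\hat y:=H^{-1}g$.

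*Projection Method I* [3, (3)–(4)] minimizes $\frac12v^TBv-f^Tv$ along $p_1,p_2,\dots$ in turn. Its $i$th step length is

$$y_i=\frac{p_i^T\big(f-B\sum_{j<i}y_jp_j\big)}{p_i^TBp_i},\qquad\text{that is,}\qquad (D+U^T)y=g. \tag{4}$$

This is one Gauss–Seidel sweep for $H\hat y=g$, started from zero.

*Projection Method II* [3, (5)–(6)] uses $A$ in place of $B$ in (4). Since $P^TAP=I$, it gives $y=g$.

We also consider *Projection Method III*, in which the output $d=Pg$ of Method II is multiplied by $d^Tf/d^TBd$. Thus

$$y=\frac{g^Tg}{g^THg}\,g,$$

with $y=0$ if $g=0$. This is a steepest descent step for the projected system. It needs only the product $Bd$, which is required anyway to form the residual for the next CG run.

## 3. Analysis of the projection methods

Let $e=x-Py$ be the error, and define

$$t(H)=\|H^{-1/2}UD^{-1/2}\|,\qquad \psi(t)=\frac{t}{\sqrt{1+t^2}} .$$

We begin with the standard energy identities for a sweep; compare [10, 17].

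**Lemma 3.1.** *For Method I,*

$$P^TBe=-Uy,\qquad \|x\|_B^2-\|e\|_B^2=\|y\|_D^2. \tag{5}$$

*Moreover, $\max_{g\ne0}\|\hat y-y\|_H/\|\hat y\|_H=\psi(t(H))$.*

*Proof.* By (4), $P^TBe=g-Hy=-Uy$. Both $\|x\|_B^2-\|e\|_B^2$ and $\|\hat y\|_H^2-\|\hat y-y\|_H^2$ equal $2y^Tg-y^THy=y^TDy$. Finally, $\|\hat y-y\|_H=\|H^{-1/2}Uy\|$, and $y$ ranges over $\mathbb R^m$ as $g$ does. □

Hence Method I agrees with the Galerkin projection for every $f$ if and only if $U=0$. This condition is missing from [3, Lemma 3.1(a)].

The next lemma is a matrix form of the inequalities of Gohberg, Krein, and Matsaev for Volterra operators [6]; see [2, 9] for related sharp estimates. We include a proof because the constant matters.

**Lemma 3.2.** (a) *If $Y$ is real symmetric with eigenvalues $\eta_1\ge\dots\ge\eta_d$, then*

$$\|\mathcal U(Y)\|\le\frac{\eta_1-\eta_d}{2}+\frac1\pi\sum_{j\le d/2}\frac{\eta_j-\eta_{d+1-j}}{2j-1}. \tag{6}$$

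(b) *If $X$ is a real square matrix with singular values $s_1\ge s_2\ge\cdots$, then*

$$\|\mathcal U(X)\|\le s_1+\frac2\pi\sum_j\frac{s_j}{2j-1}.$$

*Proof.* (a) Write $2\,\mathcal U(Y)=(Y-\operatorname{diag}Y)+Z$, where $Z=\mathcal U(Y)-\mathcal U(Y)^T$. The first term has norm at most $\eta_1-\eta_d$. Since $Z$ is normal, $\|Z\|=|a^*Za|$ for some complex unit vector $a$. We have

$$a^*Za=\operatorname{tr}(YS),\qquad S_{jl}=\operatorname{sgn}(j-l)\,a_j\bar a_l .$$

The matrix $S$ is unitarily similar to the real skew-symmetric matrix with entries $\operatorname{sgn}(j-l)|a_j||a_l|$. So the nonzero eigenvalues of the Hermitian matrix $\mathrm iS$ form pairs $\pm\sigma_j$, with $\sigma_1\ge\sigma_2\ge\cdots$.

Divide $[0,1]$ into consecutive intervals of lengths $|a_j|^2$. Apart from zero rows and columns, the real matrix just described is the compression, to the normalized indicator functions of these intervals, of the integral operator with kernel $\operatorname{sgn}(s-s')$. The functions $\exp(\mathrm i\pi ks)$, $k$ odd, form an orthonormal eigenbasis of this operator, with eigenvalues $2/(\mathrm i\pi k)$. The minimax principle gives $\sigma_j\le 2/(\pi(2j-1))$.

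The trace of a product of two Hermitian matrices is at most the inner product of their decreasingly ordered spectra. Applied to $Y$ and $\pm\mathrm iS$, this gives $\|Z\|\le\sum_j\sigma_j(\eta_j-\eta_{d+1-j})$, and (6) follows.

(b) Define a symmetric matrix of twice the order by $Y_{2j,2l-1}=Y_{2l-1,2j}=X_{jl}$, with all other entries zero. Its eigenvalues are $\pm s_j$, and $\mathcal U(X)$ is a submatrix of $\mathcal U(Y)$. Now apply (a). □

We shall combine (6) with the elementary bound

$$\frac12+\frac1\pi\sum_{j=1}^R\frac1{2j-1}\le\frac{\log(2R-1)+\pi+2}{2\pi}. \tag{7}$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $q_k$, and write $e=\sum_kc_kq_k$. The eigenpairs of $A$, ordered in the same way, are $(\lambda_k^{(1)},q_k^{(1)})$. Let $\nu_1\ge\dots\ge\nu_n>0$ be the eigenvalues of $A^{-1}B$, and put

$$\kappa=\frac{\nu_1}{\nu_n},\qquad \epsilon=\frac{\kappa-1}{\kappa+1},\qquad \bar\nu=\frac{\nu_1+\nu_n}{2},\qquad \delta_j=\frac{(\nu_j-\nu_{n+1-j})_+}{\nu_n},$$

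where $a_+=\max\{a,0\}$. Let $\Pi_N$ be the $B$-orthogonal projector onto $\mathcal K_N$. For a nonempty index set $J$, define

$$\sin\theta_N(J)=\max\big\{\|q-\Pi_Nq\|_B:\ q\in\operatorname{span}\{q_k:k\in J\},\ \|q\|_B=1\big\}.$$

Our main result is the following.

**Theorem 3.3.** *For every right-hand side $f$ and every nonempty $J\subseteq\{1,\dots,n\}$,*

$$\sum_{k\in J}\lambda_kc_k^2\le\Big[\rho^2+(1-\rho^2)_+\sin^2\theta_N(J)\Big]\|x\|_B^2 \tag{8}$$

*in each of the following cases.*

(a) *Method I, with any $1\le N\le m$ and $\rho=\psi(t_N)$, where*

$$t_N=\frac{\delta_1}{2}+\frac1\pi\sum_{j=1}^{\lceil N/2\rceil}\frac{\delta_j}{2j-1}\ \le\ \frac{\kappa-1}{2\pi}\,(\log N+\pi+2). \tag{9}$$

*If $B-cA$ has rank at most $R$ for some scalar $c$ and some $R\ge1$, then $\log N$ can be replaced by $\log\min\{N,2R-1\}$.*

(b) *Method II, with $N=m$ and $\rho=\max\{|1-\nu_1|,|1-\nu_n|\}$.*

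(c) *Method III, with $N=m$ and $\rho=\epsilon$.*

(d) *The Galerkin projection, with $N=m$ and $\rho=0$.*

*Proof.* Put $h=\|e-\Pi_Ne\|_B$. We shall show in each case that

$$h\le\|x\|_B,\qquad \|\Pi_Ne\|_B^2\le\rho^2\big(\|x\|_B^2-h^2\big). \tag{10}$$

To see that this suffices, let $\|q\|_B=1$ and $s=\|q-\Pi_Nq\|_B$. By (10) and the Cauchy–Schwarz inequality,

$$|q^TBe|\le\rho\sqrt{1-s^2}\sqrt{\|x\|_B^2-h^2}+sh\le\sqrt{\rho^2+(1-\rho^2)s^2}\;\|x\|_B .$$

Maximizing over $q\in\operatorname{span}\{q_k:k\in J\}$ gives (8).

For (b)–(d), note that $\Pi_mx=P\hat y$ and $e-\Pi_me=x-\Pi_mx$. Thus (10) reduces to $\|\hat y-y\|_H\le\rho\|\hat y\|_H$. This is trivial in (d). The spectrum of $H$ lies in $[\nu_n,\nu_1]$, so (b) follows from $\hat y-g=(I-H)\hat y$. In (c), $y$ is the multiple of $g$ closest to $\hat y$ in the $H$-norm, and hence

$$\|\hat y-y\|_H\le\|(I-H/\bar\nu)\hat y\|_H\le\epsilon\|\hat y\|_H .$$

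For (a), suppose that a number $t$ satisfies

$$|z^TUy|\le t\,\|z\|_H\|y\|_D\quad\text{for all }y\text{ and all }z\text{ with }z_j=0\text{ for }j>N. \tag{11}$$

The vectors $Pz$ with such $z$ make up $\mathcal K_N$. Therefore (5) gives

$$\|\Pi_Ne\|_B^2\le t^2\|y\|_D^2=t^2\big(\|x\|_B^2-\|\Pi_Ne\|_B^2-h^2\big),$$

and also $h\le\|e\|_B\le\|x\|_B$. This is (10) with $\rho=\psi(t)$.

It remains to prove (11) for $t=t_N$. If $N<m$, write the last $m-N$ entries of $y$ as $\sigma v$, where $\|v\|=1$. Let $\tilde H$ be the compression of $H$ to the orthonormal vectors $\mathbf e_1,\dots,\mathbf e_N,(0,v)$. Then

$$z^TUy=(z_1,\dots,z_N,0)\;\mathcal U(\tilde H)\;(y_1,\dots,y_N,\sigma)^T .$$

If $N=m$, take $\tilde H=H$. In both cases $\tilde H$ is a compression of $A^{-1/2}BA^{-1/2}$ of order at most $N+1$. By interlacing, its $j$th largest eigenvalue is at most $\nu_j$ and its $j$th smallest is at least $\nu_{n+1-j}$. Lemma 3.2(a) now yields $|z^TUy|\le\nu_nt_N\|z\|\|y\|$. Since $H\succeq\nu_nI$ and $D\succeq\nu_nI$, we obtain (11).

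The inequality in (9) follows from (7) and $\delta_j\le\kappa-1$. If $B-cA$ has rank at most $R$, then $\nu_j\le c\le\nu_{n+1-j}$ for $j>R$, so $\delta_j=0$ for these $j$. □

Part (d) is the classical duality argument for Galerkin methods, and the constant in (c) is Kantorovich's. Part (d) shows that a true Galerkin projection needs no counterpart of $F$ and $G$. In part (a), the freedom to choose $N$ means that the cost of the nonconjugate directions depends on how early an eigenvector is captured, however long the seed run continues.

Bounds (2) and (8) use different norms, and we do not claim that they are ordered for each right-hand side. The difference is visible when $B=cA$. If $x$ is a dominant eigenvector, then $F=|1-1/c|\operatorname{cond}(A)\|x\|$, whereas $\rho=0$ for Methods I and III.

We turn to the angle in (8). Let $s_{k,N}$ be the sine of the angle between $q_k^{(1)}$ and $\mathcal K_N$ in the $A$-inner product. Saad's bound [12], applied to the starting vector $A^{1/2}b$, has the following consequence.

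**Lemma 3.4.** *Let $k<n$. Suppose that $\lambda_k^{(1)}$ is simple, $\lambda_{k+1}^{(1)}<\lambda_n^{(1)}$, and $b^Tq_k^{(1)}\ne0$. Then, for $N\ge k$,*

$$s_{k,N}\le\frac{\Omega_k}{T_{N-k}(1+2\tau_k)}\le2\Omega_k\,(1+2\sqrt{\tau_k})^{k-N}, \tag{12}$$

*where $T_j$ is the Chebyshev polynomial of degree $j$, and*

$$\tau_k=\frac{\lambda_{k+1}^{(1)}-\lambda_k^{(1)}}{\lambda_n^{(1)}-\lambda_{k+1}^{(1)}},\qquad \Omega_k=\big|\tan\angle(A^{1/2}b,q_k^{(1)})\big|\prod_{j<k}\frac{\lambda_n^{(1)}-\lambda_j^{(1)}}{\lambda_k^{(1)}-\lambda_j^{(1)}}.$$

A relative perturbation argument, of the kind used in [8], carries this over to the eigenvectors of $B$.

**Corollary 3.5.** *Suppose that $\gamma_k=\min_{j\ne k}|1-\lambda_k/(\bar\nu\lambda_j^{(1)})|$ is positive. Then*

$$\sin\theta_N(\{k\})\le\sqrt\kappa\,(\epsilon/\gamma_k+s_{k,N}).$$

*If, in addition, $s_{k,N}\le\epsilon$ for some $N\le m$, then Method I satisfies*

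$$\sqrt{\lambda_k}\,|c_k|\le\frac{\kappa-1}{2}\Big(\frac1{\gamma_k}+3+\frac{\log N}{\pi}\Big)\|x\|_B, \tag{13}$$

*and Method III satisfies (13) with $1/\gamma_k+2$ in the parentheses.*

*Proof.* Expand $q_k=\sum_ja_jq_j^{(1)}$. The vector

$$(I-\bar\nu^{-1}A^{-1}B)q_k=\sum_j\Big(1-\frac{\lambda_k}{\bar\nu\lambda_j^{(1)}}\Big)a_jq_j^{(1)}$$

has $A$-norm at most $\epsilon\|q_k\|_A$. Hence $\|q_k-a_kq_k^{(1)}\|_A\le(\epsilon/\gamma_k)\|q_k\|_A$. The $A$-distance from $a_kq_k^{(1)}$ to $\mathcal K_N$ is at most $s_{k,N}\|q_k\|_A$. Passing to the $B$-norm multiplies a relative distance by at most $\sqrt\kappa$, which proves the first claim.

For the others, the square root of the bracket in (8) is at most $\rho+\sin\theta_N$. Now use $\epsilon\le\sqrt\kappa\,\epsilon\le(\kappa-1)/2$, together with (9) for Method I and $\theta_m\le\theta_N$ for Method III. □

If $\kappa>1$ and Lemma 3.4 applies, then (13) holds with

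$$N=k+\left\lceil\frac{(\log(2\Omega_k/\epsilon))_+}{\log(1+2\sqrt{\tau_k})}\right\rceil$$

as soon as $m\ge N$. No common eigenvectors and no low-rank structure are required.

The argument of Chan and Wan [4] turns Theorem 3.3 into a bound for the next CG run. In [3, Theorem 3.4] this was done for shifts.

**Corollary 3.6.** *Let $1\le\ell<n$ and $\kappa_r=\lambda_n/\lambda_{\ell+1}$. Let $\eta^2$ be the bracket in (8) for $J=\{1,\dots,\ell\}$. After $i\ge1$ CG steps on $Bx=f$ started from $Py$, the error $e_i$ satisfies*

$$\|e_i\|_B^2\le4\Big(\frac{\sqrt{\kappa_r}-1}{\sqrt{\kappa_r}+1}\Big)^{2i}\|e\|_B^2+\eta^2\|x\|_B^2 .$$

*Proof.* We have $\|e_i\|_B^2\le\sum_kp(\lambda_k)^2\lambda_kc_k^2$ for every polynomial $p$ of degree at most $i$ with $p(0)=1$. Take the Chebyshev residual polynomial of $[\lambda_{\ell+1},\lambda_n]$. The terms with $k>\ell$ give the first summand. The zeros of $p$ lie in this interval, so $|p|\le1$ on $[0,\lambda_{\ell+1}]$, and (8) bounds the other terms. □

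### 3.1. Special cases

For the two structures singled out in [3], the logarithm disappears and the constant can be found exactly.

*Case 1.* The matrices differ by a shift, $B=A+\mu I$. We put $\omega=\mu/\lambda_1^{(1)}$.

*Case 2.* The matrices differ by a semidefinite update, $B=A\pm\sum_lr_lr_l^T$ with $r_l\neq0$. We put $\omega=\pm\sum_lr_l^TA^{-1}r_l$.

We assume $\omega>-1$. In Case 1, and in Case 2 with a single term, this follows from the definiteness of $B$. Since $\xi\cot\xi$ decreases from $1$ to $-\infty$ on $(0,\pi)$, there is a unique $\xi\in(0,\pi)$ with

$$\xi\cot\xi=-\omega .$$

**Theorem 3.7.** *In Cases 1 and 2, with $\omega>-1$, Method I satisfies (8) with $N=m$ and*

$$\rho=|\cos\xi|=|\omega|\,\frac{\sin\xi}{\xi}.$$

*For each $\omega>-1$, no smaller constant is valid for all $m$, $n$, and $J$, either for shifts or for rank-one updates.*

*Proof.* Optimality is proved in Example 2 below. Put $t=|\omega|/\xi=|\cot\xi|$, so that $\psi(t)=|\cos\xi|$. We must prove (11) with $N=m$. By rescaling $y$ and $z$, this is equivalent to

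$$2|z^TUy|\le t\,(z^THz+y^TDy)\qquad\text{for all }y,z. \tag{14}$$

The set of matrices $H$ that satisfy (14) is closed under addition. It is also closed under $H\mapsto W^{1/2}HW^{1/2}$ for nonnegative diagonal $W$. We first treat one basic matrix and then decompose $H$ in each case.

*The matrix $H=I+\omega uu^T$ with $\|u\|\le1$.* Indices with $u_j=0$ contribute only nonnegative terms to the right side of (14), so we may delete them. Put

$$h_j=u_j^2,\qquad s_j=\sum_{i\le j}h_i,\qquad Z_j=\sum_{i\le j}u_iz_i .$$

Then $z^TUy=\omega\sum_{j\ge2}Z_{j-1}u_jy_j$ and $D_{jj}=1+\omega h_j$. By the Cauchy–Schwarz inequality, it is enough to prove

$$\xi^2\sum_{j=2}^m\frac{h_jZ_{j-1}^2}{1+\omega h_j}\le\|z\|^2+\omega Z_m^2=z^THz. \tag{15}$$

We use the Riccati substitution familiar from Wirtinger's inequality. Let $k_j=\xi\cot(\xi s_j)$. Since $h_j\le s_j\le1$, we have $k_j\ge-\omega$ and $h_jk_j\le\xi h_j\cot(\xi h_j)<1$. Thus

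$$0<1-h_jk_j\le1+\omega h_j .$$

In particular, $z_1^2\ge k_1Z_1^2$. For $j\ge2$ we have $z_j^2=(Z_j-Z_{j-1})^2/h_j$, and minimization over $Z_j$ gives

$$z_j^2-k_jZ_j^2\ge-\frac{k_j}{1-h_jk_j}\,Z_{j-1}^2 .$$

The addition formulas give

$$k_{j-1}-k_j-h_j(\xi^2+k_jk_{j-1})=\frac{\xi\,\big(\sin(\xi h_j)-\xi h_j\cos(\xi h_j)\big)}{\sin(\xi s_{j-1})\sin(\xi s_j)}\ge0,$$

and therefore

$$k_{j-1}-\frac{k_j}{1-h_jk_j}\ge\frac{\xi^2h_j}{1-h_jk_j}\ge\frac{\xi^2h_j}{1+\omega h_j}.$$

It follows that

$$z_j^2\ge k_jZ_j^2-k_{j-1}Z_{j-1}^2+\frac{\xi^2h_j}{1+\omega h_j}Z_{j-1}^2,\qquad j\ge2 .$$

Summing over $j$ and using $k_m\ge-\omega$ proves (15).

*Case 1.* Here $H=I+\mu\Gamma$, where $\Gamma=P^TP$. Since $PP^T\preceq A^{-1}$, we have $\lambda_1^{(1)}\|\Gamma\|\le1$. By the CG recurrence, $p_i$ is a combination with positive coefficients of the first $i$ residuals, which are mutually orthogonal. Hence $\Gamma$ has positive entries and

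$$\Gamma=\sum_{l=1}^mv_lv_l^T,$$

where the nonzero vector $v_l\ge0$ lists the coefficients of the $l$th normalized residual in $p_1,\dots,p_m$.

Let $\phi>0$ be the Perron vector of $\Gamma$, so that $\Gamma\phi=\|\Gamma\|\phi$. Using $\phi$ as a weight, as in the Schur test, define diagonal matrices $W_l$ and vectors $u_l$ by

$$(W_l)_{ii}=\frac{(v_l)_i\;v_l^T\phi}{\|\Gamma\|\,\phi_i},\qquad (u_l)_i=\Big(\lambda_1^{(1)}\|\Gamma\|\,\frac{(v_l)_i\,\phi_i}{v_l^T\phi}\Big)^{1/2}.$$

Then $\sum_lW_l=I$, $\|u_l\|\le1$, and $W_l^{1/2}u_l=(\lambda_1^{(1)})^{1/2}v_l$. Consequently

$$H=\sum_lW_l^{1/2}(I+\omega u_lu_l^T)W_l^{1/2},$$

and (14) follows.

*Case 2.* Put $a_l=r_l^TA^{-1}r_l$ and $u_l=P^Tr_l/\sqrt{a_l}$. Then $\|u_l\|\le1$ and

$$H=\sum_l\frac{a_l}{|\omega|}\,(I+\omega u_lu_l^T),$$

so (14) holds again. □

For a shift or a rank-one update, the constant of Method II is $|\omega|$. Method I improves on it by the factor $\sin\xi/\xi$, which tends to $2/\pi$ as $\omega\to0$. For $\omega=-1/2$, for instance, the constants are about $0.394$ and $0.5$. This agrees with the ranking of the two methods observed in [3, Tables 4 and 6]. For general matrices the worst-case ranking can be the opposite, as we now show.

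## 4. Extremal examples

The examples in this section are analytic. We first show that any projected matrix can come from an actual seed run, with its worst error lying almost along the lowest eigenvector of $B$.

We use the following construction. Given a positive definite tridiagonal matrix $T$ with nonzero off-diagonal entries, factor $T=C^TC$ with $C$ lower bidiagonal, and set

$$A=CC^T,\qquad b=\mathbf e_1 . \tag{16}$$

Then $A$ is tridiagonal with nonzero off-diagonal entries, so $\mathcal K_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$ for all $j\le n$. The matrix $C^{-T}$ is upper triangular and has $A$-orthonormal columns. Its columns are therefore the normalized CG directions, up to sign. Below, $L$ denotes the Laplacian of a path, defined by $v^TLv=\sum_j(v_{j+1}-v_j)^2$.

**Lemma 4.1.** *Let $H$ be symmetric of order $m\ge2$, with spectrum in $[\alpha,\beta]$, $\alpha>0$. Suppose that one of Methods I–III gives $\|\hat y-y\|_H=\rho_0\|\hat y\|_H>0$ for some $g$. Then there are problems with $\alpha A\preceq B\preceq\beta A$ and projected matrix $H$ of each of the following kinds.*

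(a) *$n=m$, and $\lambda_1c_1^2/\|x\|_B^2$ is arbitrarily close to $\rho_0^2$.*

(b) *$n=m+1$, the angle $\theta_m(\{1\})$ is arbitrarily close to a prescribed $\theta\in[0,\pi/2]$, and $\lambda_1c_1^2/\|x\|_B^2$ is arbitrarily close to $\sin^2\theta+\rho_0^2\cos^2\theta$.*

*Proof.* The methods are homogeneous in $g$, so we may assume $\|\hat y\|_H=1$. Put $d=(\hat y-y)/\rho_0$. In (a), let $\hat H=H$, $z=d$, and $\hat x=\hat y$. In (b), let

$$\hat H=\operatorname{diag}(H,\alpha),\quad z=(d\cos\theta,\ \alpha^{-1/2}\sin\theta),\quad \hat x=(\rho_0\hat y\cos\theta,\ \alpha^{-1/2}\sin\theta).$$

For any seed of the form (16), set

$$B=C\hat HC^T,\qquad x=C^{-T}\hat x,\qquad q=C^{-T}z .$$

Then $\alpha A\preceq B\preceq\beta A$ and $\|q\|_B=1$. In (a) we have $q^TBe=\rho_0$ and $\|x\|_B=1$. In (b) the $B$-angle between $q$ and $\mathcal K_m$ is $\theta$, and

$$q^TBe=\|x\|_B^2=\sin^2\theta+\rho_0^2\cos^2\theta .$$

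These quantities depend continuously on $z$ and do not depend on $C$.

It remains to make $q$ the lowest eigenvector of $B$. Perturb $z$ slightly so that $w=\hat Hz$ has no zero entry. With $W=\operatorname{diag}(w_j)$, let

$$T=\operatorname{diag}(z_j/w_j)+\tau W^{-1}LW^{-1}.$$

Then $Tw=z$. The matrix $W^{-1}LW^{-1}$ is positive semidefinite with null space spanned by $w$, and $w^TTw=z^T\hat Hz>0$. Hence $T$ is positive definite for large $\tau$. With this $T$ in (16),

$$q=C^{-T}Tw=Cw=Bq .$$

As $\tau\to\infty$, all but one of the eigenvalues of $T$, and hence of $A$, tend to infinity. Since $B\succeq\alpha A$, the eigenvalue $1$ of $B$ is simple and smallest for large $\tau$. □

*Example 1.* This is a circulant version of the usual Toeplitz examples for triangular truncation; compare [2, 9, 10]. Let $R=2\ell+1\le m/2$, and let

$$v_a=m^{-1/2}\big(\exp(2\pi\mathrm iaj/m)\big)_{j=1}^m,\qquad \Phi=\sum_{|a|\le\ell}v_av_a^*,\qquad v=v_{\ell+1}.$$

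Then $\Phi$ is a real orthogonal projector of rank $R$ with diagonal entries $R/m$, and $\Phi v=0$. For $|a|\le\ell$, put $d=\ell+1-a$ and $\zeta=\exp(2\pi\mathrm id/m)$. We have

$$v^*\mathcal U(v_av_a^*)v=\frac1{m^2}\sum_{j=1}^{m-1}(m-j)\zeta^j=\frac{\zeta}{m(1-\zeta)}=\frac{-1+\mathrm i\cot(\pi d/m)}{2m}.$$

Since $\cot s\ge1/s-2/\pi$ on $(0,\pi/2]$, summation over $a$ gives

$$|v^*\mathcal U(\Phi)v|\ge\frac1{2m}\sum_{d=1}^R\cot\frac{\pi d}{m}\ge\frac{\log R-1}{2\pi}. \tag{17}$$

For $R=1$ the left side equals $1/(2m\sin(\pi/m))$, which is at least $1/(2\pi)$.

Now let $H=I+(\kappa-1)\Phi$. Then $v^*Hv=1$ and $v^*Dv\le1+\kappa R/m$, so

$$t(H)\ge\frac{(\kappa-1)\,|v^*\mathcal U(\Phi)v|}{\sqrt{1+\kappa R/m}}. \tag{18}$$

By Lemmas 3.1 and 4.1, letting $m\to\infty$ shows that the coefficient $1/(2\pi)$ in the rank-$R$ form of (9) cannot be lowered as $R\to\infty$.

**Theorem 4.2.** *Fix $m\ge2$ and $0<\alpha<\beta$, and put $\kappa=\beta/\alpha$ and $M=m/\kappa$. Consider all problems with $m$ seed steps and $\alpha A\preceq B\preceq\beta A$. The least $\rho$ for which (8) holds on this class with $N=m$ is as follows.*

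(a) *For Method I it is $\psi(t_*)$, where, with absolute constants $C_1,C_2,C_3>0$,*

$$C_1\log(1+\sqrt M)\le\frac{t_*}{\kappa-1}\le C_2\log(1+\sqrt M) \tag{19}$$

*and*

$$\Big|\frac{t_*}{\kappa-1}-\frac{\log M}{2\pi}\Big|\le C_3\log\log M\qquad\text{if }M\ge8. \tag{20}$$

(b) *For Method II it is $\max\{|1-\alpha|,|1-\beta|\}$.*

(c) *For Method III it is $(\kappa-1)/(\kappa+1)$.*

*None of these values can be lowered even when $J=\{1\}$ and $q_1\in\mathcal K_m$. Whenever the value is at most 1, the dependence of (8) on the angle is also optimal, in the sense of Lemma 4.1(b).*

*Proof.* By Lemma 4.1, it suffices in each case to prove (8) and to find $H$ and $g$ for which $\rho_0$ has the stated value.

(a) Let $t_*$ be the maximum of $t(H)$ over matrices of order $m$ with $I\preceq H\preceq\kappa I$. The number $t(H)$ is unchanged when $H$ is multiplied by a positive scalar. So (11) holds on the whole class with $t=t_*$, and Lemma 3.1 shows that $\rho_0=\psi(t_*)$ is attained. We have to estimate $t_*$.

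For the upper bounds, write $H=I+(\kappa-1)Y$ with $0\preceq Y\preceq I$. Then

$$\frac{t(H)}{\kappa-1}\le\|\mathcal U(YD^{-1/2})\|.$$

The matrix $S=Y^{1/2}D^{-1}Y^{1/2}$ satisfies

$$\operatorname{tr}S=\sum_j\frac{Y_{jj}}{1+(\kappa-1)Y_{jj}}\le M .$$

Hence the Frobenius norm of $YD^{-1/2}$ is at most $\sqrt M$. Together with (18) for $R=1$, this gives

$$\frac1{2\pi}\sqrt{\frac{M}{1+M}}\le\frac{t_*}{\kappa-1}\le\sqrt M . \tag{21}$$

Now let $M\ge8$ and $R=\lceil M\log^2M\rceil$. Let $Q$ be the orthogonal projector onto $\min\{R,m\}$ leading eigenvectors of $S$. Split

$$YD^{-1/2}=Y_1D^{-1/2}+X,\qquad Y_1=Y^{1/2}QY^{1/2}.$$

We have $0\preceq Y_1\preceq I$, $\operatorname{rank}Y_1\le R$, and $D\succeq I$. So (6) and (7) give

$$\|\mathcal U(Y_1D^{-1/2})\|\le\|\mathcal U(Y_1)\|\le\frac{\log(2R)+\pi+2}{2\pi}=\frac{\log M}{2\pi}+O(\log\log M).$$

Next, $XX^T=Y^{1/2}(I-Q)S(I-Q)Y^{1/2}$. The $j$th largest eigenvalue of $S$ is at most $M/j$, so the singular values of $X$ satisfy $s_j^2\le M/(R+j)$. Apply Lemma 3.2(b) and split the sum at $j=R$. This gives

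$$\|\mathcal U(X)\|=O\big(\sqrt{M/R}\,\log R\big)=O(1),$$

and the upper bound in (20) follows.

For the lower bound, use Example 1 with $R$ the largest odd integer not exceeding $M/\log M$. Then $M/(3\log M)\le R\le m/2$, and (17) and (18) give

$$\frac{t_*}{\kappa-1}\ge\frac{\log R-1}{2\pi\sqrt{1+1/\log M}}=\frac{\log M}{2\pi}-O(\log\log M).$$

This proves (20). Finally, (19) follows from (20) for $M$ above a sufficiently large absolute constant, and from (21) for the remaining $M$.

(b) The upper bound is Theorem 3.3(b). The value is attained by $H=\alpha I$ or $H=\beta I$.

(c) The upper bound is Theorem 3.3(c). With $\epsilon=(\kappa-1)/(\kappa+1)$, take

$$H=\frac{\alpha+\beta}{2}\Big(I+\epsilon\,(\mathbf e_{m-1}\mathbf e_m^T+\mathbf e_m\mathbf e_{m-1}^T)\Big),\qquad g=\mathbf e_m .$$

Then $\|\hat y\|_H^2=(H^{-1})_{mm}$, and

$$\min_\sigma\|\hat y-\sigma\mathbf e_m\|_H^2=(H^{-1})_{mm}-1/H_{mm}=\epsilon^2\|\hat y\|_H^2 .\qquad\square$$

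The last computation applies to any rule that returns a multiple of $p_m$ when $g_1=\dots=g_{m-1}=0$. This includes every scheme in which $y_i$ is a linear function of $g_1,\dots,g_i$, even one whose coefficients depend on all of $A$ and $B$. Taking $n=m$ and $J=\{1,\dots,n\}$, we see that no such rule satisfies (8) on this class with a smaller constant than Method III.

*Example 2.* We complete the proof of Theorem 3.7. We may assume $\omega\ne0$. Let $u=m^{-1/2}(1,\dots,1)^T$ and $H_m=I+\omega uu^T$. Matrices with constant off-diagonal entries also provide the slow examples in [16]. Choose $z$ so that $\sum_{i\le j}u_iz_i=\sin(\xi j/m)$ for all $j$. As $m\to\infty$,

$$\|D^{-1/2}U^Tz\|^2\to\omega^2\int_0^1\sin^2(\xi s)\,ds$$

and

$$z^TH_mz\to\xi^2\int_0^1\cos^2(\xi s)\,ds+\omega\sin^2\xi=\xi^2\int_0^1\sin^2(\xi s)\,ds,$$

where the equality uses $\xi\cot\xi=-\omega$. Together with (14), this shows that $t(H_m)\to|\omega|/\xi$. Hence $\psi(t(H_m))\to|\cos\xi|$.

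For rank-one updates, apply Lemmas 3.1 and 4.1(a) to $H_m$. The resulting matrices satisfy $B=A+\omega(Cu)(Cu)^T$ and $(Cu)^TA^{-1}(Cu)=1$, so they have the prescribed parameter $\omega$. Thus $|\cos\xi|$ is optimal already for $J=\{1\}$.

For shifts, take $n=m$, use $T=I+\tau L$ in (16), and let $B=A+\omega I$. Then $\lambda_1^{(1)}=1$ and $H=I+\omega T^{-1}$, which tends to $H_m$ as $\tau\to\infty$. For $J=\{1,\dots,n\}$, inequality (8) reads $\|\hat y-y\|_H\le\rho\|\hat y\|_H$. Lemma 3.1 then forces $\rho\ge|\cos\xi|$.

*Example 3.* We show that no constant multiple of (2) holds for the iteration (4). Let $n=m$, and take $\Phi$ and $v$ from Example 1 with $R\ge3$. Set

$$A=I+\delta L,\qquad b=\mathbf e_1,\qquad B=I+\eta\Phi,\qquad \delta,\eta>0 .$$

For a small enough tolerance the seed run has exactly $m$ steps, and then $E_k=0$ for all $k$.

By (17), normalizing the real or the imaginary part of $v$ gives a real unit vector $q$ with

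$$\Phi q=0,\qquad \|\mathcal U(\Phi)^Tq\|\ge\frac{\log R-1}{2\pi}.$$

Take $q_1=q$, and let $x$ be the unit vector in the direction of $\mathcal U(\Phi)^Tq$. As $\delta\to0$, we have $P\to I$ for a suitable choice of signs. In this limit $F+G\le2\eta$, while

$$e=-(D+U^T)^{-1}Ux=-\eta\,\mathcal U(\Phi)x+O(\eta^2).$$

Therefore

$$\liminf_{\eta\to0}\ \lim_{\delta\to0}\ \frac{|c_1|}{E_1+F+G}\ge\frac{\log R-1}{4\pi}.$$

The right side is unbounded, since $R$ may be any odd integer with $3\le R\le m/2$.

## 5. Concluding remarks

Inequality (8) separates the error of a seed projection into an angle and a perturbation constant. We have found the best constant exactly for Methods II and III. For Method I we have found it exactly for shifts and rank-one updates when $m$ is unrestricted, and up to (19) and (20) in general. Two points delimit these results.

(i) The constants describe worst cases, and we report no numerical experiments. Method III has the best worst case of the three methods and costs essentially the same as Method II, but Method I can still be better on a given problem. For instance, it gives the Galerkin projection whenever $H$ is diagonal.

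(ii) The analysis covers one projection in exact arithmetic. Rounding errors are known to limit the benefit of seeding even for a common matrix [1], and they are not treated here. The second-order term in (20) also remains open.
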